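# Degree-free trace bounds for learning networks from continuous-time cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of a graph from the infection times of cascades with exponential delays. Known guarantees that use few cascades require the graph to be a tree or to have small degrees. We determine which graphs can be learned from polylogarithmically many cascades. Let $\kappa$ be the least number such that any two vertices are joined by at most $\kappa^\ell$ paths of each length $\ell$. We present a polynomial-time algorithm that recovers every connected $n$-vertex graph from $O(\kappa^2\log^5 n)$ cascades with arbitrary sources. Conversely, every graph needs $\Omega(\kappa/\log^2 n)$ cascades to be told apart from some graph that differs from it in one edge. As applications, preferential attachment graphs can be learned from polylogarithmically many cascades, and power-law random graphs have a learnability threshold at exponent three.

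## 1. Introduction

Network inference is the problem of learning a hidden graph from the times at which epidemics reach its vertices (Gomez-Rodriguez et al. 2010, 2011). The record of one epidemic, or cascade, is called a *trace*. A trace shows when each vertex was infected, but not by whom. The basic statistical question is how many traces are needed to recover the edge set exactly.

Abrahao et al. (2013) studied this question for exponential delays. They showed that $O(n\Delta\log n)$ traces with uniformly random sources suffice for graphs of maximum degree $\Delta$, and that the complete graph needs $\Omega(n^2/\log^2 n)$. They also found two classes for which far fewer are enough. Trees need $O(\log n)$ traces. Graphs of maximum degree $\Delta$ need $O(\Delta^9\log^2\Delta\,\log n)$, by an algorithm whose running time is exponential in $\Delta$. They asked whether this running time is necessary and what the correct dependence on $\Delta$ is.

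Neither class contains the usual models of social and information networks, which have both cycles and vertices of polynomially large degree. A preferential attachment graph has maximum degree about $\sqrt n$ (Flaxman et al. 2005), and the best of the bounds above gives about $n^{3/2}\log n$ traces for it. To our knowledge, it has remained open which graphs can be learned from polylogarithmically many traces. This paper answers that question.

One might expect sparsity to be the right condition, but it is not. The planar graph $K_{2,n-2}$ needs polynomially many traces, because infection passes between its two hubs too quickly for a direct edge to matter. The relevant quantity is the number of parallel routes between two vertices, which we measure by the *path multiplicity* $\kappa$ defined in the abstract. It equals one on trees and is at most $\Delta$ on every graph.

Theorem 1 shows that one polynomial-time algorithm recovers every connected graph from $O(\kappa^2\log^5 n)$ traces, without knowing $\kappa$. The exponent of $\kappa$ cannot be lowered. Theorem 2 gives a lower bound of $\Omega(\kappa/\log^2 n)$ at every individual graph. Thus polylogarithmically many traces suffice if and only if $\kappa$ is polylogarithmic. Theorem 3 verifies this condition for preferential attachment graphs. As a by-product, the algorithm needs only $O(\Delta^2\log n)$ traces on graphs of maximum degree $\Delta$.

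Our starting point is an idea that Gao and Zhou (2022) used for reinforcement learning in continuous-time Markov decision processes. Their exponential holding times are cut short by the end of an episode. They join the fragments into one Poisson process, so that a rate can be estimated by comparing a count of transitions with a total exposure time. The same relation lets them trade exposure for counts in their regret analysis. We apply this idea to the time that a vertex spends uninfected, which we cut into short windows on purpose. Four further steps are needed.

**(a)** Gao and Zhou assume a known upper bound on all holding rates. Here the natural bound is $\Delta$, which may be of order $n$. We use instead the fact that a vertex is infected only once per trace. Its total exposure is therefore about one per trace, whatever its degree. This gives a linear constraint that replaces sparsity.

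**(b)** The holding rate of a vertex is a sum over unknown neighbors whose infection times are strongly dependent. We show that over a short time the uninfected vertices split into independent cells. A scaling argument shows that an infection time cannot be predicted precisely even when its cell is known. Together these facts give the curvature needed for regression.

**(c)** The cells can be very large, since a hub carries many vertices with it. We show that they nevertheless separate most members of any prescribed vertex set, on a time scale governed by $\kappa$.

**(d)** Curvature gives approximate recovery. To obtain exact recovery, we add a term that pushes each edge weight toward $0$ or $1$, and show that every step of the resulting iteration points toward the true graph.

Several other works give guarantees for network inference. Netrapalli and Sanghavi (2012) treat discrete-time cascades under correlation decay, and Pouget-Abadie and Horel (2015) treat them under a restricted eigenvalue condition. For continuous time, Daneshmand et al. (2014) show that $O(\Delta^3\log n)$ traces suffice under incoherence and eigenvalue assumptions. Their model allows directed edges and unequal rates, which ours does not. Park and Honorio (2016) prove lower bounds of order $\Delta\log n$, and Hoffmann and Caramanis (2019) study noisy infection times. Mossel and Sridhar (2024) locate vertices of very high degree from few traces, and Dreveton et al. (2026) study a planted dense subgraph from one trace. These last two works do not recover the edge set.

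We also borrow tools from other areas. Our estimating equations are of the additive-hazard type of Aalen (1980). The term in (d) goes back to Hammer and Rubin (1970), and Loh and Wainwright (2017) showed that nonconvex penalties can remove incoherence assumptions. We use Maurey's random sparsification in the manner of Oliveira (2016). The lower bound uses a second-moment calculation for spread families (see Frankston et al. 2021). Counts of short paths have also been used in learning Ising models, for upper bounds by Anandkumar et al. (2012) and for lower bounds by Tandon et al. (2014).

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the main results, and Section 5 applies them to scale-free networks. Section 6 contains the proofs and Section 7 concludes.

## 2. Network Inference from Cascades

Let $G=(V,E)$ be a connected simple graph with $n\ge3$ vertices and adjacency matrix $A$. Throughout, $L:=\lceil\log_2 n\rceil$.

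In a cascade, every edge $e$ receives an independent *delay* $\xi_e$, exponentially distributed with rate one. The infection time $\tau_v$ is the least total delay of a path from the source to $v$, and the trace is $(\tau_v)_{v\in V}$. This is the complete-trace model of Abrahao et al. (2013), with time scaled so that the common rate is one.

The learner observes $m$ traces with independent delays and must output $E$. The sources $s_1,\dots,s_m$ are arbitrary and may all coincide. They may also be random, provided that they are independent of the delays.

### 2.1 Holding times

Exponential delays are memoryless, so the infected set is a continuous-time Markov chain. An uninfected vertex $u$ becomes infected at rate
$$
\lambda_u(t)=\sum_{z\ne u}A_{uz}\,1\{\tau_z\le t\}. \tag{1}
$$
The same chain is obtained by giving each orientation of each edge an independent rate-one Poisson clock, and letting the infection cross whenever that clock rings.

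### 2.2 Path multiplicity

All paths in this paper are self-avoiding, and the *length* of a path is its number of edges. Let $W_\ell(u,v)$ be the number of paths of length $\ell$ from $u$ to $v$. The path multiplicity of $G$ is
$$
\kappa(G):=\max_{\ell\ge1}\ \max_{u\ne v}\ W_\ell(u,v)^{1/\ell}. \tag{2}
$$
Clearly $1\le\kappa\le\Delta$. Both endpoints are fixed in (2), so a large degree does not by itself make $\kappa$ large. A star has $\kappa=1$, whereas $\kappa(K_{2,n-2})\ge\sqrt{n-2}$.

Deleting an edge cannot increase $\kappa$. Adding an edge creates at most $2\ell\kappa^{\ell-1}$ new paths of length $\ell$ between two given vertices, as one sees by choosing the position and orientation of the new edge. Since $1+2\ell\le3^\ell$,
$$
\kappa(G')\le3\kappa(G)\quad\text{whenever $G'$ and $G$ differ in one edge.} \tag{3}
$$

An estimator that always outputs $G$ needs no data when $G$ is the truth. The difficulty of an individual graph must therefore be measured against alternatives, and we use the closest ones. Fix any distribution on $V$ from which the sources are drawn independently. The *local trace complexity* $m^*(G)$ is the least $m$ for which some estimator is correct with probability at least $2/3$ on $G$ and on every connected graph that differs from $G$ in one edge.

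## 3. The Splice Algorithm

Given $m$ traces and a confidence parameter $\delta\in(0,1)$, set
$$
b:=\ln(4n^3/\delta),\qquad h:=10^5\sqrt{b/m}. \tag{4}
$$
To examine the pair $(u,v)$, we watch $u$ during the window of duration $h$ that follows the infection of $v$. For $v,z\ne u$, define in each trace
$$
J^u_{vz}:=\frac1h\int_{\tau_v}^{\tau_v+h}1\{\tau_z\le t<\tau_u\}\,dt\ \in[0,1]. \tag{5}
$$
This is the fraction of the window during which $z$ is infected and $u$ is not. Let $\hat M^u_{vz}$ be its average over the traces, and write $\hat D_{uv}:=\hat M^u_{vv}$. Let $N_{uv}$ be the number of traces in which $\tau_v<\tau_u\le\tau_v+h$.

A candidate graph is a vector $w$ with one entry $w_{uv}=w_{vu}\in[0,1]$ for each unordered pair of distinct vertices. Its residuals are
$$
r^u_v(w):=\sum_{z\ne u}\hat M^u_{vz}w_{uz}-\frac{N_{uv}}{mh}. \tag{6}
$$
By (1), $mh\,r^u_v(A)$ is the integrated infection rate of $u$ over the $m$ windows, minus the number of infections seen in them. It should therefore be small. We say that $w$ is *within budget at $u$* if
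$$
\sum_{v\ne u}\hat D_{uv}w_{uv}\le\frac3h. \tag{7}
$$
A hub can satisfy (7), because neighbors that are infected after it contribute nothing.

---

**Algorithm 1: Splice**

**Input:** $m$ traces and $\delta\in(0,1)$.

1. Compute $h$, $\hat M$ and $N$. Set $w=0$ and $\gamma=1/(200n^4)$.
2. Repeat $4000n^6$ times:
   - If (7) fails at some $u$, choose one such $u$. Set $g_{uv}=\hat D_{uv}$ for all $v\ne u$, and set $g=0$ on all other pairs.
   - Otherwise, for every pair set
   $$g_{uv}=r^u_v(w)+r^v_u(w)+\tfrac14\left(\tfrac12-w_{uv}\right).$$
   - Replace $w$ by $w-\gamma g$ and clip each entry to $[0,1]$.
3. Return the pairs with $w_{uv}>1/2$.

---

The algorithm uses $O(mn^3+n^9)$ arithmetic operations. It needs no information about $\kappa$, the degrees, or the way the sources were chosen.

**Remark 1.** The constants and the step size are chosen to keep the proofs short. We make no claim that they are practical.

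## 4. Main Results

The proofs of the following results are given in Section 6.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every connected graph $G$ and every choice of sources, Splice returns $E$ with probability at least $1-\delta$ whenever*
$$
m\ \ge\ C\,\min\{\kappa(G)^2\log^4n,\ \Delta^2\}\,\log(n/\delta).
$$

With uniformly random sources, $\Omega(n^2/\log^2n)$ traces are needed to distinguish $K_n$ from $K_n$ with one edge removed (Abrahao et al. 2013, Corollary 4.5). Both graphs have $\kappa\le\Delta<n$. Hence the exponent two in Theorem 1 cannot be lowered, for either $\kappa$ or $\Delta$.

That lower bound concerns one particular graph. The next theorem shows that large path multiplicity always makes learning hard.

**Theorem 2.** *Let $G$ be connected with $\kappa(G)\ge4L$. There is a connected graph $G'$, differing from $G$ in one edge, with the following property. For every choice of sources and every $\delta<1/2$, an estimator that is correct with probability at least $1-\delta$ on both $G$ and $G'$ must use*
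$$
m\ \ge\ \frac{\kappa(G)}{11L^2}\,\ln\frac1{2\delta}
$$
*traces.*

Since $m^*(G)\ge1$ always, the two theorems and (3) give the following characterization.

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for every connected graph and every source distribution,*
$$
\frac{c\,\kappa(G)}{\log^2n}\ \le\ m^*(G)\ \le\ C\,\kappa(G)^2\log^5n .
$$
*In particular, a sequence of graphs has polylogarithmic local trace complexity if and only if it has polylogarithmic path multiplicity.*

The lower bound applies to an estimator that has unlimited computation and knows the graph up to one edge. The upper bound is attained in polynomial time with no prior knowledge. So these advantages, even with a favorable choice of sources, can save at most a square root in the number of traces, up to logarithmic factors.

**Remark 2.** Path multiplicity has a direct epidemic meaning. Let $\sigma$ be the minimum, over $u\ne v$, of the expected time for a cascade started at $u$ to reach $v$. Then
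$$
\frac1{6\kappa}\le\sigma\le\frac{11L^2}{\kappa}.
$$
The left inequality follows from (9) below. The right one is (16) when $\kappa\ge4L$, and follows from $\sigma\le1$ otherwise. Thus a network is hard to learn exactly when two of its vertices infect each other very quickly.

## 5. Scale-Free Networks

We consider two standard models with heavy-tailed degrees.

The *preferential attachment graph* (Barabási and Albert 1999) has a fixed integer parameter $k\ge1$. It starts with vertices $1$ and $2$ joined by $k$ parallel edges. Each vertex $t=3,\dots,n$ then sends out $k$ edges, one at a time. Each edge goes to a vertex $i<t$ chosen with probability proportional to its current degree. Parallel edges are merged at the end.

The *Chung–Lu graph* (Chung and Lu 2002) has a fixed exponent $\beta>2$ and a fixed scale $x>0$. Vertex $i$ has weight $x_i=x(n/i)^{1/(\beta-1)}$. Each edge $\{i,j\}$ is present independently with probability $\min\{1,x_ix_j/\sum_l x_l\}$. This graph may be disconnected, so we consider the component of vertex $1$.

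**Theorem 3.** *Each of the following holds with probability tending to one over the graph, for every source distribution.*

1. *The preferential attachment graph has $\kappa=O(\log^3n)$. Splice recovers it from $O(\log^{11}n)$ traces with probability at least $1-1/n$.*
2. *The same holds for the component of vertex $1$ in the Chung–Lu graph with $\beta\ge3$.*
3. *If $2<\beta<3$, that component has local trace complexity $\Omega(n^{(3-\beta)/2}/\log^2n)$.*

The maximum degree is polynomial in $n$ in all three cases, so it does not separate the easy cases from the hard one.

## 6. Proofs

We condition on the sources throughout, and fix $\varepsilon:=10^{-6}$.

### 6.1 Preliminary lemmas

The first lemma is our version of the splicing argument of Gao and Zhou (2022). When censored holding periods are laid end to end and time is measured by integrated rate, the infections form a unit-rate Poisson process. The total exposure depends on the infections themselves, so we use the martingale form of this fact.

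**Lemma 1.** *Fix $u$. In every trace, let $H_t=1\{\tau_v<t\le\tau_v+h\}$ for a fixed $v\ne u$, or else let $H_t=1\{t>0\}$. Let $N$ be the number of traces with $H_{\tau_u}=1$, and let $X$ be the sum over the traces of $\int_0^{\tau_u}H_t\lambda_u(t)\,dt$. If $b\le m$, then*
$$
\mathbb P\big(|N-X|>3\sqrt{mb}\big)\le2e^{-b}.
$$

**Proof of Lemma 1.** The process $H$ is predictable and takes values in $\{0,1\}$. The exponential supermartingale of a counting process (Brémaud 1981) and the independence of the traces give
$$
\mathbb E\exp\big(aN-(e^a-1)X\big)\le1\quad\text{for all real }a.
$$
Take $a=\sqrt{b/m}\le1$ and apply Markov's inequality at $a$ and at $-a$. With probability at least $1-2e^{-b}$,
$$
aN-(e^a-1)X\le b\qquad\text{and}\qquad(1-e^{-a})X-aN\le b.
$$
Since $1-a\le a/(e^a-1)\le1$, the first inequality gives $X\ge(1-a)N-b/a$. Since $a/(1-e^{-a})\le1+a$, the second gives $X\le(1+a)(N+b/a)$. As $N\le m$, we obtain $|N-X|\le am+2b/a=3\sqrt{mb}$. ∎

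The matrix $J^u$ is not symmetric, but its quadratic form is nonnegative. Write $I_t:=(t-h,t]$.

**Lemma 2.** *For $y\in\mathbb R^{V\setminus\{u\}}$, let $F(t):=\sum_vy_v1\{\tau_v\in I_t\}$. In every trace,*
$$
y^\top J^uy\ \ge\ \frac1{2h}\int_{-\infty}^{\tau_u}F(t)^2\,dt. \tag{8}
$$

**Proof of Lemma 2.** Let $f(t)=\sum_zy_z1\{\tau_z\le t\}$, so that $F(t)=f(t)-f(t-h)$. By (5), $h\,y^\top J^uy=\int_{-\infty}^{\tau_u}F(t)f(t)\,dt$. Moreover,
$$
2F(t)f(t)=F(t)^2+f(t)^2-f(t-h)^2 .
$$
The last two terms integrate to $\int_{\tau_u-h}^{\tau_u}f(t)^2dt\ge0$. ∎

We next isolate the property of $G$ that the analysis uses. Given $\theta>0$, call an edge *open* if $\xi_e\le\theta$. Edges are open independently, each with probability at most $\theta$. Write $v\leftrightarrow S$ if an open path joins $v$ to a vertex of $S$.

For $\theta\in(0,\varepsilon]$ and an integer $R\ge1$, we call $G$ *$(\theta,R)$-fragile* if the following two conditions hold.

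- **(F1)** For every $v$, the probability that an open path of length $R$ starts at $v$ is at most $\varepsilon$.
- **(F2)** For every $S\subseteq V$, we have $\sum_{v\in S}\mathbb P(v\leftrightarrow S\setminus\{v\})\le\varepsilon|S|$.

Taking $|S|=2$ in (F2) gives $\mathbb P(u\leftrightarrow v)\le\varepsilon$ for all $u\ne v$.

**Lemma 3.** *Every connected graph is $(\varepsilon/\Delta,\,1)$-fragile and $(\varepsilon/(18\kappa L),\,L)$-fragile.*

**Proof of Lemma 3.** When $\theta=\varepsilon/\Delta$, a given vertex has an open edge with probability at most $\varepsilon$. This proves the first claim.

Now let $\theta=\varepsilon/(18\kappa L)$. At most $n\kappa^L$ paths of length $L$ start at $v$. Since $n(\kappa\theta)^L\le n(\varepsilon/2)^L\le\varepsilon$, condition (F1) holds.

For (F2), note first that if edges are retained independently, each with probability at most $1/(3\kappa)$, then for $u\ne v$,
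$$
\mathbb P(u\text{ and }v\text{ are joined by retained edges})\le\sum_{\ell\ge1}3^{-\ell}=\frac12. \tag{9}
$$
Let $K=6L/\varepsilon$, and let $O_1,\dots,O_K$ be independent copies of the set of open edges. Since $K\theta=1/(3\kappa)$, the bound (9) applies to each union $O_1\cup\dots\cup O_j$. For $v\in S$, let $n_j(v)$ be the number of vertices of $S$ in the component of $v$ in this union. Set
$$
\Phi_j:=\sum_{v\in S}\log_2n_j(v).
$$
Each summand is nondecreasing in $j$. Also $\Phi_0=0$ and $\Phi_K\le L|S|$.

Let $Y_j$ be the number of vertices of $S$ that are joined to another vertex of $S$ by $O_j$ alone. A component of $O_j$ with $i\ge2$ vertices of $S$ contains $\lfloor i/2\rfloor\ge i/3$ disjoint pairs of them. We can therefore choose, as a function of $O_j$, at least $Y_j/3$ disjoint pairs in $S$, each joined by $O_j$.

By independence and (9), each chosen pair is disconnected in $O_1\cup\dots\cup O_{j-1}$ with conditional probability at least $1/2$. In that case, the member $v$ of the pair with the smaller value of $n_{j-1}$ has $n_j(v)\ge2n_{j-1}(v)$. The pairs are disjoint, so
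$$
\mathbb E[\Phi_j-\Phi_{j-1}]\ge\mathbb E[Y_j]/6=\mathbb E[Y_1]/6 .
$$
Summing over $j$ gives $\mathbb E[Y_1]\le6L|S|/K=\varepsilon|S|$, which is (F2). ∎

The last lemma describes one cascade over a short period. Its source $s$ is drawn uniformly from the list $s_1,\dots,s_m$. To treat the source like the other vertices, attach an auxiliary vertex to $s$ by an edge with an independent rate-one exponential delay, and start the cascade at the auxiliary vertex. We call this the *delayed cascade*. It shifts all infection times in $V$ by the same amount, so the matrices $J^u$ are unchanged. It also satisfies
$$
\mathbb P(\tau_s\le\theta)\le\theta\le\varepsilon. \tag{10}
$$

For $t>\theta$, let $U_t:=\{v\in V:\tau_v>t-\theta\}$. The *cells* at time $t$ are the components of the graph on $U_t$ formed by the open edges inside $U_t$. Let $\mathcal G_t$ be generated by the source, the infection history up to time $t-\theta$, and the open or closed status of each edge inside $U_t$.

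**Lemma 4.** *Let $t>\theta$ and $h\le\varepsilon\theta/R$. In the delayed cascade, the following hold conditionally on $\mathcal G_t$.*

1. *The infection histories of different cells up to time $t$ are independent.*
2. *If $v\in U_t$ and no open path of length $R$ inside $U_t$ starts at $v$, then $\mathbb P(\tau_v\in I_t\mid\mathcal G_t)\le\varepsilon$.*

**Proof of Lemma 4.** Call an edge a *boundary edge* if it joins $U_t$ to a vertex infected by time $t-\theta$, possibly the auxiliary vertex. Given the history up to that time, the residual delays of the boundary edges and the delays of the edges inside $U_t$ are independent rate-one exponentials. They remain independent after we condition on which edges inside $U_t$ are open. An open edge then has density proportional to $e^{-x}1\{0<x\le\theta\}$. In particular, the boundary edges and the open edges all have nonincreasing densities on $(0,\infty)$.

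A *route* to $v\in U_t$ is a boundary edge followed by an open path inside $U_t$, possibly of length zero, that ends at $v$. Let $T_v$ be the least total delay of a route to $v$, where the boundary edge contributes its residual delay. Set $T_v=\infty$ if there is no route.

A closed edge inside $U_t$ cannot be crossed between times $t-\theta$ and $t$. Hence $\tau_v\le t$ if and only if $T_v\le\theta$, and in that case $\tau_v=t-\theta+T_v$. Routes into different cells use disjoint sets of edges. This proves part 1.

In part 2, every route to $v$ has at most $R$ edges. Let $\alpha=1-h/\theta$. For a route $\rho$, let $\Omega_\rho$ be the set of delay vectors for which $\rho$ is the unique fastest route and $T_v\le\theta$. Ties have probability zero.

Multiply the delays on $\rho$ by $\alpha$ and leave all other delays unchanged. No route gains more time than $\rho$ does. So this linear map sends $\Omega_\rho$ into $\Omega_\rho\cap\{T_v\le\alpha\theta\}$. Its determinant is at least $\alpha^R$, and it does not decrease the joint density. Therefore
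$$
\mathbb P(\Omega_\rho\cap\{T_v\le\theta-h\}\mid\mathcal G_t)\ \ge\ \alpha^R\,\mathbb P(\Omega_\rho\mid\mathcal G_t).
$$
Summing over $\rho$ gives
$$
\mathbb P(\theta-h<T_v\le\theta\mid\mathcal G_t)\le1-\alpha^R\le Rh/\theta\le\varepsilon .
$$
This proves part 2. ∎

### 6.2 Proof of Theorem 1

Let $M^u:=\mathbb E\hat M^u$ and $D_{uv}:=M^u_{vv}$. Equivalently, $M^u=\mathbb EJ^u$ in the delayed cascade, and
$$
D_{uv}=\mathbb E\min\{1,(\tau_u-\tau_v)^+/h\}.
$$
The proof rests on two propositions. The first says that two given vertices are rarely infected at almost the same time.

**Proposition 1.** *If $G$ is $(\theta,R)$-fragile and $h\le\varepsilon\theta/R$, then $D_{uv}+D_{vu}\ge1-4\varepsilon$ for all $u\ne v$.*

The second says that the effects of different candidate neighbors of $u$ cannot cancel.

**Proposition 2.** *Under the same assumptions, for every $u$ and every $y\in[-1,1]^{V\setminus\{u\}}$,*
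$$
y^\top M^uy\ \ge\ \frac12\sum_vD_{uv}y_v^2-\frac{\|y\|_1}{250}.
$$

We prove both in Section 6.2.1.

**Proof of Theorem 1.** By Lemma 3, $G$ is $(\theta,R)$-fragile for a pair with $R/\theta=\min\{\Delta,18\kappa L^2\}/\varepsilon$. If $C$ is large enough, (4) gives $h\le\varepsilon\theta/R\le1$. Put $\zeta:=\sqrt{b/m}=10^{-5}h$.

*Step 1. Concentration.* Apply Hoeffding's inequality to the entries of the matrices $\hat M^u$, and apply Lemma 1 with both choices of $H$. With probability at least $1-2n^3e^{-2b}-2n^2e^{-b}\ge1-\delta$, we have for all indices
$$
|\hat M^u_{vz}-M^u_{vz}|\le\zeta,\qquad|r^u_v(A)|\le\frac{3\zeta}h=3\cdot10^{-5},\qquad\sum_v\hat D_{uv}A_{uv}\le\frac2h. \tag{11}
$$
For the last inequality, note that in each trace
$$
h\sum_vJ^u_{vv}A_{uv}\le\sum_vA_{uv}(\tau_u-\tau_v)^+=\int_0^{\tau_u}\lambda_u(t)\,dt .
$$
By Lemma 1 with $H_t=1\{t>0\}$, these integrals sum to at most $m+3\sqrt{mb}\le2m$. We assume (11) from now on.

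*Step 2. Empirical curvature.* Suppose that $w$ is within budget at every vertex. Let $y=w-A$, and let $y_u=(y_{uv})_{v\ne u}$ be its row at $u$. We claim that
$$
y_u^\top\hat M^uy_u\ \ge\ \frac12\sum_v\hat D_{uv}y_{uv}^2-\frac{\|y_u\|_1}{100}. \tag{12}
$$
Since $y_{uv}^2\le w_{uv}+A_{uv}$, (7) and (11) give $\sum_v\hat D_{uv}y_{uv}^2\le5/h$. If $\|y_u\|_1\ge250/h$, the right side of (12) is therefore at most zero. The left side is nonnegative by Lemma 2, so (12) holds in this case.

If $\|y_u\|_1<250/h$, then Proposition 2 and (11) give
$$
y_u^\top\hat M^uy_u\ \ge\ \frac12\sum_v\hat D_{uv}y_{uv}^2-\Big(\frac\zeta2+\frac1{250}+\zeta\|y_u\|_1\Big)\|y_u\|_1 .
$$
The bracket is at most $10^{-5}+0.004+0.0025<0.01$. This proves (12).

By Proposition 1 and (11), $\hat D_{uv}+\hat D_{vu}\ge1/2$. We take norms and inner products of $y$ over unordered pairs. Summing (12) over $u$ then yields
$$
\sum_uy_u^\top\hat M^uy_u\ \ge\ \frac14\|y\|_2^2-\frac1{50}\|y\|_1. \tag{13}
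$$

*Step 3. Every update points toward $A$.* Since $A_{uv}\in\{0,1\}$ and $w_{uv}\in[0,1]$,
$$
\big(\tfrac12-w_{uv}\big)y_{uv}=\tfrac12|y_{uv}|-y_{uv}^2 .
$$
Also $r^u_v(w)=r^u_v(A)+(\hat M^uy_u)_v$. If $w$ is within budget everywhere, (11) and (13) give
$$
\langle g,y\rangle\ \ge\ \Big(\frac14\|y\|_2^2-\frac{\|y\|_1}{50}\Big)-6\cdot10^{-5}\|y\|_1+\Big(\frac{\|y\|_1}8-\frac14\|y\|_2^2\Big)\ \ge\ \frac{\|y\|_1}{10}.
$$
If instead the algorithm selects a vertex $u$ at which (7) fails, then $\langle g,y\rangle\ge3/h-2/h\ge1$. In both cases,
$$
\langle g,y\rangle\ge\min\{1,\|y\|_2/10\}. \tag{14}
$$

*Step 4. Convergence.* By (11), $|r^u_v(w)|\le n$ for every candidate $w$. So each entry of $g$ is at most $3n$ in absolute value, and $\|g\|_2^2\le5n^4$. Clipping does not increase the distance to $A$. The error $y'$ after one update therefore satisfies
$$
\|y'\|_2^2\le\|y\|_2^2-2\gamma\langle g,y\rangle+\gamma/40 .
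$$
If $\|y\|_2\ge1/4$, then by (14) the squared error falls by at least $\gamma/40$. If $\|y\|_2<1/4$, then $\|y'\|_2^2\le1/16+\gamma/40$.

The initial squared error is less than $n^2/2$. Hence the error drops below $1/4$ within $20n^2/\gamma=4000n^6$ updates, and its square then stays at most $1/16+\gamma/40<1/4$. Every entry of the final $w$ is thus at distance less than $1/2$ from the corresponding entry of $A$, and rounding returns $E$. ∎

#### 6.2.1 Proofs of Propositions 1 and 2

Both proofs use the delayed cascade. We use repeatedly that $\int1\{\tau_v\in I_t\}\,dt=h$. We also use that if $\tau_s>\theta$ and $\tau_v\in I_t$, then $t>\theta$ and $v\in U_t$.

**Proof of Proposition 1.** We have
$$
h(1-D_{uv}-D_{vu})=\mathbb E\big(h-|\tau_u-\tau_v|\big)^+=\int\mathbb P(\tau_u\in I_t,\ \tau_v\in I_t)\,dt .
$$
Let $B$ be the event that $\tau_s\le\theta$, or $u\leftrightarrow v$, or an open path of length $R$ starts at $u$. By (10) and fragility, $\mathbb P(B)\le3\varepsilon$. So $B$ contributes at most $3\varepsilon h$ to the integral.

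Let $\Gamma_t\in\mathcal G_t$ be the event that $u$ and $v$ lie in different cells and no open path of length $R$ inside $U_t$ starts at $u$. Outside $B$, the event $\{\tau_u,\tau_v\in I_t\}$ implies $t>\theta$ and $\Gamma_t$. By Lemma 4, the remaining contribution is at most
$$
\int_\theta^\infty\mathbb E\big[1_{\Gamma_t}\,\mathbb P(\tau_u\in I_t\mid\mathcal G_t)\,\mathbb P(\tau_v\in I_t\mid\mathcal G_t)\big]dt\le\varepsilon\int\mathbb P(\tau_v\in I_t)\,dt=\varepsilon h .
$$
Adding the two contributions proves the proposition. ∎

**Proof of Proposition 2.** Let $S$ be the support of $y$. We first show that
$$
y^\top M^uy\ \ge\ \frac12\sum_vD_{uv}y_v^2-\frac52\varepsilon|S|. \tag{15}
$$
Fix $t>\theta$. For $v\in S$, let $\Gamma_{t,v}\in\mathcal G_t$ be the event that all of the following hold:

- $v\in U_t$;
- the cell of $v$ contains no other vertex of $S\cup\{u\}$;
- no open path of length $R$ inside $U_t$ starts at $v$.

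Given $\mathcal G_t$, the variable $F(t)$ of Lemma 2 is a sum of independent contributions, one from each cell. On $\Gamma_{t,v}$, the cell of $v$ contributes $y_v1\{\tau_v\in I_t\}$. With $q_v=\mathbb P(\tau_v\in I_t\mid\mathcal G_t)$, Lemma 4 shows that this contribution has conditional variance
$$
y_v^2q_v(1-q_v)\ge(1-\varepsilon)y_v^2q_v .
$$

If $u\in U_t$, the event $\{\tau_u>t\}$ is determined by the history of the cell of $u$. Condition also on that history, and bound the second moment of $F(t)$ below by its variance. This gives
$$
\mathbb E\big[F(t)^21\{\tau_u>t\}\mid\mathcal G_t\big]\ \ge\ (1-\varepsilon)\sum_{v\in S}y_v^2\,1_{\Gamma_{t,v}}\,\mathbb P(\tau_v\in I_t,\ \tau_u>t\mid\mathcal G_t),
$$
where we used the independence of the cells of $u$ and $v$. If $u\notin U_t$, both sides are zero.

Let $B_v$ be the event that $\tau_s\le\theta$, or $v\leftrightarrow u$, or $v\leftrightarrow S\setminus\{v\}$, or an open path of length $R$ starts at $v$. By (10), (F1) and (F2), $\sum_{v\in S}\mathbb P(B_v)\le4\varepsilon|S|$. Outside $B_v$, the event $\{\tau_v\in I_t\}$ implies $t>\theta$ and $\Gamma_{t,v}$. Hence, in every realization,
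$$
\frac1h\int_\theta^\infty1_{\Gamma_{t,v}}1\{\tau_v\in I_t,\ \tau_u>t\}\,dt\ \ge\ J^u_{vv}-1_{B_v}.
$$
Combining the last two displays with (8), and using $|y_v|\le1$ and $D_{uv}\le1$, we obtain
$$
2\,y^\top M^uy\ \ge\ (1-\varepsilon)\Big(\sum_vD_{uv}y_v^2-4\varepsilon|S|\Big)\ \ge\ \sum_vD_{uv}y_v^2-5\varepsilon|S| .
$$
This is (15).

It remains to replace $|S|$ by a multiple of $\|y\|_1$. Let $\eta=\sqrt\varepsilon=10^{-3}$, and define a random vector $\tilde y$ with independent coordinates as follows. If $|y_v|\ge\eta$, put $\tilde y_v=y_v$. Otherwise put $\tilde y_v=\eta\operatorname{sign}(y_v)$ with probability $|y_v|/\eta$, and $\tilde y_v=0$ with the remaining probability. Then
$$
\mathbb E\tilde y=y,\qquad\operatorname{Var}(\tilde y_v)\le\eta|y_v|,\qquad\mathbb E|\operatorname{supp}\tilde y|\le\|y\|_1/\eta .
$$
By independence,
$$
\mathbb E[\tilde y^\top M^u\tilde y]=y^\top M^uy+\sum_vD_{uv}\operatorname{Var}(\tilde y_v)\le y^\top M^uy+\eta\|y\|_1 .
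$$
Apply (15) to each realization of $\tilde y$, take expectations, and use $\mathbb E\tilde y_v^2\ge y_v^2$. The result is
$$
y^\top M^uy\ \ge\ \frac12\sum_vD_{uv}y_v^2-\Big(\eta+\frac{5\varepsilon}{2\eta}\Big)\|y\|_1 .
$$
The bracket equals $0.0035<1/250$. ∎

### 6.3 Proof of Theorem 2

Let $\kappa_0$ be the maximum in (2) restricted to $\ell\le L$. A path of length $\ell$ can be cut at no more than $\ell/L$ interior vertices into pieces of length at most $L$. Hence $W_\ell(u,v)\le n^{\ell/L}\kappa_0^\ell\le(2\kappa_0)^\ell$, and so
$$
\kappa_0\le\kappa\le2\kappa_0 .
$$
Choose $u\ne v$ and $\ell\le L$ with $W_\ell(u,v)=\kappa_0^\ell$. Let $\mathcal P$ be the set of these paths, oriented from $u$ to $v$. We call $\mathcal P$ the *extremal family*.

**Proof of Theorem 2.**

*Step 1. Constructing the alternative.* We have $\kappa_0\ge2L>1$, so $\ell\ge2$ and no path in $\mathcal P$ uses the edge $\{u,v\}$. Let $G^+$ and $G^-$ be obtained from $G$ by making this edge present and absent, respectively. Both graphs are connected. One of them is $G$, and we take $G'$ to be the other.

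*Step 2. Infection passes quickly from $u$ to $v$ in $G^-$.* Use the Poisson clocks of Section 2.1. Let $p=L/\kappa_0\le1/2$. Consider a block of $\ell$ consecutive time slots, each of duration $-\ln(1-p)\le2p$. A given clock rings in a given slot with probability $p$, independently over clocks and slots.

Let $Z$ be the number of paths in $\mathcal P$ whose $i$th oriented edge rings in the $i$th slot for every $i$. Then $\mathbb EZ=(\kappa_0p)^\ell$. If $Z>0$ and $u$ is infected at the start of the block, then $v$ is infected by its end.

Fix $\rho\in\mathcal P$ and a set $T\subseteq\{1,\dots,\ell\}$. At most $\kappa_0^{\ell-|T|}$ paths of $\mathcal P$ have the same oriented edge as $\rho$ at every position in $T$. Indeed, each maximal run of $j$ other positions must be filled by a path of length $j\le L$ between two prescribed vertices.

If two paths agree exactly on the set of positions $O$, both are counted in $Z$ with probability $p^{2\ell-|O|}$. Since $p^{-|O|}\le\sum_{T\subseteq O}p^{-|T|}$,
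$$
\mathbb EZ^2\le\kappa_0^\ell p^{2\ell}\sum_T\kappa_0^{\ell-|T|}p^{-|T|}=(\mathbb EZ)^2\Big(1+\frac1L\Big)^\ell\le e\,(\mathbb EZ)^2 .
$$
By the Cauchy–Schwarz inequality, $\mathbb P(Z>0)\ge1/e$.

A block lasts at most $2L^2/\kappa_0\le4L^2/\kappa$, and successive blocks are independent. Let $d$ be the least total delay of a path from $u$ to $v$ in $G^-$. It has the law of the infection time of $v$ from source $u$, so
$$
\mathbb Ed\le4eL^2/\kappa\le11L^2/\kappa . \tag{16}
$$

*Step 3. Coupling the traces.* Give $G^+$ and $G^-$ the same delays on their common edges. If $\xi_{uv}\ge d$, the extra edge shortens no path, so the two traces coincide whatever the source. By Jensen's inequality, this happens with probability $\mathbb Ee^{-d}\ge e^{-11L^2/\kappa}$.

All $m$ traces therefore coincide with probability at least $e^{-11mL^2/\kappa}$. On that event, an estimator run with the same internal randomness is wrong for at least one of the two graphs. Hence $2\delta\ge e^{-11mL^2/\kappa}$, which is the claimed bound. ∎

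### 6.4 Proof of Theorem 3

We first give a general criterion for a random graph to have small path multiplicity.

**Lemma 5.** *Let $Q$ be a symmetric nonnegative matrix with spectral norm at most $\nu$, where $\nu>0$. Suppose that a random graph on $n$ vertices satisfies $\mathbb P(F\subseteq E)\le\prod_{\{i,j\}\in F}Q_{ij}$ for every edge set $F$ of maximum degree at most $8L$. Then $\kappa\le8\nu+32L^3$ with probability at least $1-1/n$.*

**Proof of Lemma 5.** Let $r=4L$. For $u\ne v$ and $\ell\le L$, let $Z_{u,v,\ell}$ be the number of ordered $r$-tuples of edge-disjoint paths of length $\ell$ from $u$ to $v$. The union of such a tuple has maximum degree at most $8L$. Hence
$$
\mathbb EZ_{u,v,\ell}\le\big((Q^\ell)_{uv}\big)^r\le\nu^{\ell r}.
$$
By Markov's inequality, with probability at least $1-n^2L2^{-r}\ge1-1/n$ we have $Z_{u,v,\ell}\le(2\nu^\ell)^r$ for all such $u,v,\ell$. Assume that this holds.

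Suppose that $\kappa_0\ge16L^3$, and consider the extremal family $\mathcal P$ of Section 6.3. A given edge lies on at most $2\ell\kappa_0^{\ell-1}$ of its paths. After fewer than $r$ paths have been selected, the number of paths that share an edge with one of them is therefore at most
$$
2r\ell^2\kappa_0^{\ell-1}\le\kappa_0^\ell/2 .
$$
So $Z_{u,v,\ell}\ge(\kappa_0^\ell/2)^r$. This forces $\kappa_0^\ell\le4\nu^\ell$, and thus $\kappa_0\le4\nu$. In all cases, $\kappa\le2\kappa_0\le2\max\{4\nu,16L^3\}$. ∎

**Proof of Theorem 3.**

*Part 1.* Let $F$ have maximum degree at most $8L$. We show that
$$
\mathbb P(F\subseteq E)\le\prod_{\{i,t\}\in F}\frac{4(k+8L)}{\sqrt{it}}. \tag{17}
$$
Estimates of this kind are due to Bollobás and Riordan (2004). We include the calculation because we need the dependence on the maximum degree of $F$.

The factor for the pair $\{1,2\}$ exceeds one, so we may assume that this pair is not in $F$. For each $\{i,t\}\in F$ with $i<t$, mark one of the $k$ steps of vertex $t$ and give it target $i$, using distinct steps for distinct edges. There are at most $k^{|F|}$ markings. If $F\subseteq E$, then for some marking every marked step hits its target.

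Fix a marking. At any stage, let $c_i$ be the number of future marked steps with target $i$. Let $d_i$ be the current degree of $i$, with the convention that $d_i=k$ until vertex $i$ has sent out all its edges. Define
$$
\Psi:=1\{\text{all marked steps so far hit their targets}\}\prod_id_i(d_i+1)\cdots(d_i+c_i-1).
$$
Initially $\Psi\le(k+8L)^{|F|}$. At the end, $\Psi$ is the indicator that all marked steps hit their targets.

At a step of vertex $t$, the normalizer $Z=\sum_{i<t}d_i$ is deterministic and at least $2k(t-2)$. In conditional expectation, a marked step multiplies $\Psi$ by $1/Z$. An unmarked step multiplies it by
$$
1+\sum_{i<t}\frac{d_i}Z\cdot\frac{c_i}{d_i}\le\exp\Big(\sum_{i<t}\frac{c_i}Z\Big).
$$
Collecting the factors edge by edge, the probability that all marked steps hit their targets is at most
$$
\prod_{\{i,t\}\in F,\ i<t}\frac{k+8L}{2k(t-2)}\exp\Bigg(\sum_{j=\max\{i+1,3\}}^t\frac1{2(j-2)}\Bigg).
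$$
The exponential is at most $\sqrt{2et/i}$, and $t-2\ge t/3$. So each factor is at most $4(k+8L)/(k\sqrt{it})$. Summing over the markings proves (17).

The rank-one matrix $Q_{it}=4(k+8L)/\sqrt{it}$ has norm at most $4(k+8L)(1+\ln n)=O(\log^2n)$. Lemma 5 gives $\kappa=O(\log^3n)$. Theorem 1 with $\delta=1/n$ then gives the trace bound.

*Part 2.* The edges are independent, so Lemma 5 applies with $Q_{ij}=x_ix_j/\sum_lx_l$. The norm of this matrix is $\sum_lx_l^2/\sum_lx_l$, which is $O(1)$ for $\beta>3$ and $O(\log n)$ for $\beta=3$. Every component therefore has $\kappa=O(\log^3n)$, and Theorem 1 applies as before.

*Part 3.* We have $\sum_lx_l=\Theta(n)$. For $j\le n^{3-\beta}$ and $i\in\{1,2\}$,
$$
x_ix_j=\Omega\big(n^{(2-(3-\beta))/(\beta-1)}\big)=\Omega(n).
$$
Each vertex $j$ with $3\le j\le n^{3-\beta}$ is thus adjacent to both $1$ and $2$ with probability bounded away from zero, independently over $j$. With probability tending to one, $W_2(1,2)=\Omega(n^{3-\beta})$. The component of vertex $1$ then has $\kappa=\Omega(n^{(3-\beta)/2})$, and Corollary 1 completes the proof. ∎

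## 7. Conclusions

We have shown that path multiplicity determines the number of cascades needed to learn any connected graph, up to a square and logarithmic factors. The upper bound is attained by one polynomial-time algorithm, which compares infection counts with spliced exposure times. In particular, large degrees are not in themselves an obstacle, and preferential attachment graphs can be learned from polylogarithmically many traces.

Several questions remain. The exponent two is optimal in the worst case, but we have not determined where between $\kappa$ and $\kappa^2$ a given graph lies. Our logarithmic factors are not optimal, since $O(\log n)$ traces are already known to suffice for trees. Finally, the analysis assumes complete traces and exponential delays with a common known rate. It would be useful to extend it to cascades that die out, to unequal rates and to other delay distributions.
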